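\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\sym}{sym}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Rates of Divergence of the Interior Point-Proximal Method of Multipliers on Pathological Semi-Definite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the Interior Point-Proximal Method of Multipliers (IP-PMM) of Pougkakiotis and Gondzio [arXiv:2010.14285] on Semi-Definite Programming (SDP) problems that satisfy no regularity assumption. The method guesses that a problem has no KKT point when the iterates move far from the proximal estimates. We ask how fast they move away, and what the speed reveals. We prove that the barrier parameter $\mu_k$ always tends to zero, and that the distance to the estimates stays bounded if and only if a KKT point exists. Otherwise the distance is asymptotic to $c\mu_k^{-a}$, where $c>0$ and $a\in(0,1]$ depend only on the problem. Our main result determines, for every matrix order $n$, exactly which exponents occur. The value $a=1$ characterizes strong infeasibility, and in all other cases $a/(1-a)$ is a ratio of two integers between $1$ and $2^{n-1}$. We find the smallest and the largest exponent for each of non-attainment, a finite duality gap and weak infeasibility. In particular, the threshold $\mu_k^{-\theta}$, with $\theta>0$, is eventually correct on all problems of order $n$ precisely when $\theta<1/(2^{n-1}+1)$.
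\end{abstract}

\section{Introduction}
Semi-Definite Programming (SDP) problems can fail to have a solution in ways that linear programs cannot. The optimal value may be finite but not attained, the primal and dual values may be finite and different, and a problem may be infeasible although its constraints can be met to any accuracy (see \cite{LiuPataki,PatakiGap}). In all these cases a solver can make the residuals of the Karush--Kuhn--Tucker (KKT) conditions arbitrarily small, and so the pathology has to be recognized from the growth of its iterates.

Much is known about this growth in qualitative terms. Rockafellar \cite{RockPPA} proved that proximal point iterates are bounded exactly when a solution exists. Strong infeasibility produces growth of the largest possible order, an observation which goes back to Pazy \cite{Pazy} and underlies the infeasibility tests of splitting methods \cite{Banjac}. Weaker pathologies can be partly told apart by running Douglas--Rachford splitting on several related problems \cite{LiuRyuYin}, or by means of self-dual embeddings \cite{LuoSturmZhang,Permenter}. For some infeasible Interior Point Methods (IPMs), Tsuchiya et al.\ \cite{Tsuchiya} showed that modified objective values converge to a number between the dual and the primal optimal value. Quantitative results mostly concern problems that do have solutions. They include the H\"olderian error bound of Sturm \cite{Sturm} (see also \cite{PatakiSC,Sremac}) and the study of the central path by semi-algebraic geometry \cite{BasuRate,BasuAnalytic,HKR,Ramification}.

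The Interior Point-Proximal Method of Multipliers (IP-PMM) was introduced by Pougkakiotis and Gondzio in \cite{PGQP} and extended to SDP in \cite{PG}; related regularized IPMs appear in \cite{CipollaGondzio,Dehghani}. It uses one parameter $\mu_k$ both for the barrier and for the proximal terms. In \cite[Section 5]{PG}, a bounded distance between the iterates and the proximal estimates is presented as a sufficient condition for the existence of a KKT point, and it is proposed to stop when this distance exceeds a large constant. Whether the condition is also necessary is left open, and the size of the distance is not examined.

In this paper we determine the rates at which this distance can grow. We first show that the condition of \cite{PG} is necessary and sufficient, and that in the absence of a KKT point the distance is asymptotic to $c\mu_k^{-a}$. The \emph{divergence exponent} $a$ does not depend on the starting point, on the parameters, or on the errors in the Newton directions. We then describe exactly the set of exponents of problems of order $n$. It is finite, whatever the number of constraints. Apart from $0$ and $1$, it consists of
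\[
\tfrac13,\ \tfrac12,\ \tfrac23\quad (n=2),\qquad\qquad
\tfrac15,\ \tfrac14,\ \tfrac13,\ \tfrac37,\ \tfrac12,\ \tfrac47,\ \tfrac23,\ \tfrac34,\ \tfrac45\quad (n=3)
\]
in the two smallest cases. The description uses a variant of the mediated sets of Reznick \cite{Reznick}, in which the unknown exponent is itself allowed as an end point. Finally, we obtain the sharp range of $a$ for each pathology. Two of the six bounds are deduced from Sturm's theorem. The results are not tied to IP-PMM: for $0<a<1$, the least norm of an $\varepsilon$-accurate KKT point is of order $\varepsilon^{-a/(1-a)}$. To our knowledge, neither the set of these rates nor their sharp ranges have been determined before.

Section \ref{sec:prelim} fixes the notation and defines the exponent, and Section \ref{sec:alg} recalls the algorithm. Its iterates are analyzed in Section \ref{sec:div}. The exponents are classified in Section \ref{sec:set} and related to the pathologies in Section \ref{sec:test}. Section \ref{sec:concl} contains our conclusions.

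\section{Preliminaries and Notation}\label{sec:prelim}
\subsection{The Primal-Dual Pair}
Let $\Sn$ be the space of symmetric matrices of order $n\ge2$ with the trace inner product, and let $\Sn_+$ be the positive semi-definite cone. Throughout, $N\coloneqq2^{n-1}$. Given $C\in\Sn$, $b\in\mathbb{R}^m$ and an arbitrary linear map $\A\colon\Sn\to\mathbb{R}^m$, we consider
\begin{align}
v_P&\coloneqq\inf\{\ip CX:\ \A X=b,\ X\succeq0\},\tag{P}\label{P}\\
v_D&\coloneqq\sup\{b^\top y:\ \A^*y+Z=C,\ Z\succeq0\}.\tag{D}\label{D}
\end{align}
Problem \eqref{P} is \emph{strongly infeasible} if $b$ is not in the closure of $\A(\Sn_+)$, and \eqref{D} is strongly infeasible if $C$ is not in the closure of $\Range(\A^*)+\Sn_+$. Any other infeasible problem is \emph{weakly infeasible}.

We write $w=(X,y)$ and denote by $\|\cdot\|$ the Euclidean or Frobenius norm. Let $q\coloneqq(C,-b)$ and $Mw\coloneqq(-\A^*y,\A X)$. By a \emph{triple} we mean $(w,Z)=(X,y,Z)$ with $X,Z\succeq0$. Its \emph{residual} is
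\[
r\coloneqq q+Mw-(Z,0)=(C-\A^*y-Z,\ \A X-b).
\]
Since $M$ is skew-symmetric, any two triples satisfy
\begin{equation}\label{eq:id}
\ip rw=\ip CX-b^\top y-\ip XZ,\qquad \ip{r-r'}{w-w'}=-\ip{X-X'}{Z-Z'}.
\end{equation}
The set $\Omega$ of \emph{KKT points} consists of those $w$ which belong to a triple with $r=0$ and $\ip XZ=0$. It is non-empty exactly when $v_P=v_D$ and both values are attained. We set $\dist(w,\emptyset)=\infty$.

\subsection{The Proximal Operator}
For $\mu>0$ and $\xi=(\Xi,\lambda)$, there is a unique triple with $r+\mu(w-\xi)=0$ and $\ip XZ=0$. Its component $w$ is denoted by $\mathcal P_\mu(\xi)$, and is the result of one step of the proximal method of multipliers \cite{RockPMM}.

\begin{lemma}\label{lem:prox}
Every triple satisfies $\|w-\mathcal P_\mu(\xi)\|\le\|r/\mu+w-\xi\|+\sqrt{\ip XZ/\mu}$. In particular, $\|\mathcal P_\mu(\xi)-\xi\|\le2\dist(\xi,\Omega)$.
\end{lemma}
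\begin{proof}
Let $(w',Z')$ be the triple defining $\mathcal P_\mu(\xi)$, and let $g\coloneqq r/\mu+w-\xi=(r-r')/\mu+w-w'$. By \eqref{eq:id},
\[
\|w-w'\|^2=\ip g{w-w'}+\ip{X-X'}{Z-Z'}/\mu\le\|g\|\,\|w-w'\|+\ip XZ/\mu,
\]
which gives the first claim. For the second, take $w\in\Omega$ and use the triangle inequality.
\end{proof}

We write $p(\mu)=(X(\mu),y(\mu))\coloneqq\mathcal P_\mu(0)$, with third component $Z(\mu)$. The residual of this triple is $-\mu p(\mu)$, so \eqref{eq:id} gives
\begin{equation}\label{eq:gap}
b^\top y(\mu)-\ip C{X(\mu)}=\mu\|p(\mu)\|^2,\qquad\text{and hence}\qquad\|p(\mu)\|\le\|q\|/\mu.
\end{equation}

\subsection{Two Known Results}
\paragraph{Semi-Algebraic Functions.} A function defined by a first-order formula with polynomial equations and inequalities is semi-algebraic. If a vector-valued semi-algebraic function $f$ of $\mu>0$ does not vanish identically near $0$, then $\mu^{-e}f(\mu)$ has a finite non-zero limit as $\mu\downarrow0$ for a unique rational $e$, called the \emph{order} of $f$. In particular, a bounded semi-algebraic function has a limit at $0$. See \cite[Chapters 2 and 3]{BPR}.

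\paragraph{Sturm's Error Bound \cite{Sturm}.} Let $\mathcal L\subseteq\Sn$ be a linear subspace, and let $\kappa$ be its singularity degree, that is, the least number of facial reduction steps for $\mathcal L\cap\Sn_+$. On bounded subsets of $\Sn_+$,
\begin{equation}\label{eq:sturm}
\dist(X,\mathcal L\cap\Sn_+)=O\big(\dist(X,\mathcal L)^{2^{-\kappa}}\big).
\end{equation}
One always has $\kappa\le n-1$. Each step lowers the rank of the current face, so $\kappa\le n-2$ if $\mathcal L\cap\Sn_+$ contains a matrix of rank at least two.

\subsection{The Divergence Exponent}
If $\Omega\ne\emptyset$, then $p$ is bounded by Lemma \ref{lem:prox}. Conversely, every limit point of $p(\mu)$ as $\mu\downarrow0$ lies in $\Omega$. Since $p$ is semi-algebraic and satisfies \eqref{eq:gap}, the following definition makes sense.

\begin{definition}
If $\Omega\neq\emptyset$, the \emph{divergence exponent} of \eqref{P}--\eqref{D} is $a=0$. Otherwise, it is the rational number $a\in(0,1]$ for which $d\coloneqq\lim_{\mu\downarrow0}\mu^ap(\mu)$ exists and is non-zero.
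\end{definition}

The largest exponent has a familiar meaning (cf.\ \cite{Banjac,Pazy}).

\begin{lemma}\label{lem:strong}
We have $a=1$ if and only if \eqref{P} or \eqref{D} is strongly infeasible.
\end{lemma}
\begin{proof}
If $a<1$, the residual $-\mu p(\mu)$ tends to zero, and neither problem is strongly infeasible. Let $a=1$ and $d=(D,\eta)$. Multiplying $q+Mp-(Z(\mu),0)+\mu p=0$ and the equality in \eqref{eq:gap} by $\mu$, and passing to the limit, we find
\[
D\succeq0,\qquad \A D=0,\qquad -\A^*\eta\succeq0,\qquad b^\top\eta-\ip CD=\|d\|^2>0.
\]
If $b^\top\eta>0$, then $\eta$ strictly separates $b$ from $\A(\Sn_+)$. Otherwise $\ip CD<0$, and $D$ strictly separates $C$ from $\Range(\A^*)+\Sn_+$.
\end{proof}

\section{The Algorithmic Framework}\label{sec:alg}
We restate the method of \cite[Section 3]{PG} in the present notation. It maintains a triple $(w_k,Z_k)$ with residual $r_k$, the parameter $\mu_k=\ip{X_k}{Z_k}/n$, and the proximal estimates $\xi_k=(\Xi_k,\lambda_k)$. Its parameters are $0<\sigma_{\min}\le\sigma_{\max}\le\frac12$, $\gamma\in(0,1)$, and a norm $\|\cdot\|_{\mathscr N}$ on $\Sn\times\mathbb{R}^m$. In the notation of \cite{PG}, this norm is
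\[
\max\Big\{\frac{\mu_0}{K_N}\|\cdot\|,\ \frac{\mu_0}{\gamma_{\mathcal S}\rho}\|\cdot\|_{\mathcal S}\Big\},
\]
and the semi-norm term is dropped in \cite[Section 5]{PG}. We allow any fixed norm, which covers both versions.

\paragraph{Starting Point.} Take $X_0=Z_0=\rho I$ with $\rho>0$, any $y_0$, and $\xi_0=w_0$. Let $h\coloneqq r_0/\mu_0$.

\paragraph{Neighbourhood.} A triple with $\mu=\ip XZ/n$ belongs to $\mathscr N(\xi)$ if
\begin{equation}\label{eq:nbhd}
X,Z\succ0,\qquad\|Z^{\frac12}XZ^{\frac12}-\mu I\|\le\gamma\mu,\qquad\|r+\mu(w-\xi-h)\|_{\mathscr N}\le\mu.
\end{equation}

\paragraph{Newton System.} Let $\sym(B)\coloneqq(B+B^\top)/2$. Omitting the index $k$, the direction satisfies
\begin{equation}\label{eq:newton}
\begin{split}
M\Delta w-(\Delta Z,0)+\mu\Delta w&=-r-\sigma\mu(w-\xi-h)+\mu\epsilon,\\
\sym\big(Z^{\frac12}(\Delta X\,Z+X\Delta Z)Z^{-\frac12}\big)&=\sigma\mu I-Z^{\frac12}XZ^{\frac12},
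\end{split}
\end{equation}
for some $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and some error with $\|\epsilon\|_{\mathscr N}\le\sigma_{\min}/4$.

\paragraph{Step and Update.} A step-length $\alpha\in(0,1]$ is \emph{acceptable} if the new triple lies in $\mathscr N(\xi_k)$ and its parameter is at most $(1-0.01\alpha)\mu_k$. In \cite{PG} the largest acceptable step is taken. We only need $\alpha_k$ to be acceptable, with $\alpha_k\ge\bar\alpha/2$ whenever all steps in $(0,\bar\alpha]$ are acceptable. If the new iterate satisfies
\begin{equation}\label{eq:update}
\|r_{k+1}-\mu_{k+1}h\|_{\mathscr N}\le\mu_{k+1},
\end{equation}
then $\xi_{k+1}=w_{k+1}$, and we call $k+1$ an \emph{update index}. Otherwise $\xi_{k+1}=\xi_k$. In both cases the new iterate lies in $\mathscr N(\xi_{k+1})$. A \emph{run} is an infinite sequence generated in this way, with the stopping test switched off.

\section{Divergence Analysis}\label{sec:div}
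In this section we show that every run inherits the growth of $p$. The difficulty is that the estimates move, and could in principle follow the iterates to infinity. Lemma \ref{lem:step} bounds the step-length in terms of $\|w_k-\xi_k\|$ alone. It follows in Lemma \ref{lem:log} that the estimates grow at most logarithmically in $1/\mu_k$. Lemma \ref{lem:updates} shows that this is too slow for an escape to infinity, and Theorem \ref{thm:run} collects the consequences.

\begin{lemma}\label{lem:step}
For every $R\ge0$ there is $\bar\alpha(R)>0$, independent of $k$, such that all steps in $(0,\bar\alpha(R)]$ are acceptable whenever $\|w_k-\xi_k\|\le R$.
\end{lemma}
\begin{proof}
We omit the index $k$. The constants in $O(\cdot)$ depend only on $R$, $n$, $\|h\|$ and the parameters. Let $u\coloneqq w-\xi-h$ and $\zeta\coloneqq r/\mu+u$, so that $\|\zeta\|_{\mathscr N}\le1$. The first right-hand side in \eqref{eq:newton} is $\mu g$, where $g\coloneqq(1-\sigma)u-\zeta+\epsilon=O(1)$. Define
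\[
V\coloneqq Z^{\frac12}XZ^{\frac12}/\mu,\qquad D_X\coloneqq Z^{\frac12}\Delta XZ^{\frac12}/\mu,\qquad D_Z\coloneqq Z^{-\frac12}\Delta ZZ^{-\frac12}.
\]
The inner product of the first equation with $\Delta w$ gives $\ip{D_X}{D_Z}=\|\Delta w\|^2-\ip g{\Delta w}$. The second equation reads
\begin{equation}\label{eq:scaled}
D_X+\sym(VD_Z)=\sigma I-V.
\end{equation}
Taking its inner product with $D_Z$, and using $\|V-I\|\le\gamma$, we obtain
\[
\|\Delta w\|^2+(1-\gamma)\|D_Z\|^2\le\|g\|\,\|\Delta w\|+2\sqrt n\,\|D_Z\|.
\]
Thus $\Delta w$, $D_Z$ and, by \eqref{eq:scaled}, $D_X$ are $O(1)$. The same computation with zero right-hand sides shows that \eqref{eq:newton} is non-singular.

Denote the quantities after a step $\alpha$ by a subscript $+$. For small $\alpha$, both factors of $B\coloneqq(V+\alpha D_X)(I+\alpha D_Z)$ are positive definite, and hence so are $X_+$ and $Z_+$. By \eqref{eq:scaled},
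\[
\sym(B)=(1-\alpha)V+\alpha\sigma I+O(\alpha^2),\qquad \phi\coloneqq\frac{\mu_+}{\mu}=\frac{\Tr(B)}n=1-\alpha+\alpha\sigma+O(\alpha^2).
\]
The matrix $\mu B$ is similar to $Z_+^{1/2}X_+Z_+^{1/2}$, and $\Tr(Y^2)\le\|\sym(Y)\|^2$ for every real square matrix $Y$. Therefore
\[
\|Z_+^{\frac12}X_+Z_+^{\frac12}-\mu_+I\|\le\mu\|\sym(B)-\phi I\|\le\mu\big((1-\alpha)\gamma+O(\alpha^2)\big).
\]
Finally, $r_+=r+\alpha\mu(g-\Delta w)$, so that
\[
r_++\mu_+(u+\alpha\Delta w)=\mu\big((1-\alpha)\zeta+\alpha\epsilon+O(\alpha^2)\big).
\]
The $\mathscr N$-norm of this vector is at most $\mu(1-\alpha+\alpha\sigma_{\min}/4+O(\alpha^2))$. Since $\sigma_{\min}\le\sigma\le\frac12$, the conditions \eqref{eq:nbhd} and $\phi\le1-0.01\alpha$ hold for all $\alpha$ below a positive constant.
\end{proof}

By \eqref{eq:nbhd}, the vectors $r_k/\mu_k+w_k-\xi_k$ are bounded. Lemma \ref{lem:prox}, applied with $\xi=\xi_k$ and with $\xi=0$, gives a constant $K$ such that
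\begin{equation}\label{eq:close}
\|w_k-\mathcal P_{\mu_k}(\xi_k)\|\le K,\qquad\|w_k-p(\mu_k)\|\le K+\|\xi_k\|,\qquad\text{for all }k.
\end{equation}

\begin{lemma}\label{lem:log}
In every run, $\|\xi_k\|=O\big(1+\log(\mu_0/\mu_k)\big)$ and $\mu_k\to0$.
\end{lemma}
\begin{proof}
Let $j$ be an update index. The $j$-th iterate lies in $\mathscr N(\xi_{j-1})$ and satisfies \eqref{eq:update}, so $\|\xi_j-\xi_{j-1}\|_{\mathscr N}\le2$. Since $w_j=\xi_j$, Lemma \ref{lem:step} gives $\mu_{j+1}\le(1-0.005\,\bar\alpha(0))\mu_j$. There are thus $O(1+\log(\mu_0/\mu_k))$ update indices up to $k$, which proves the first claim.

Suppose that the decreasing sequence $\{\mu_k\}$ has a positive limit. Then $\{\xi_k\}$ is bounded, and so is $\{w_k\}$ by \eqref{eq:gap} and \eqref{eq:close}. By Lemma \ref{lem:step} the step-lengths are bounded away from zero. This forces $\mu_k\to0$, a contradiction.
\end{proof}

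\begin{lemma}\label{lem:updates}
All but finitely many update indices $k$ satisfy $\dist(\xi_k,\Omega)<1$.
\end{lemma}
\begin{proof}
Let $\psi(\varepsilon)$ be the infimum of $\|w\|$ over all triples with $\|r\|\le\varepsilon$, $\ip XZ\le\varepsilon$ and $\dist(w,\Omega)\ge1$. Then $\psi(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$, since a bounded sequence of such triples would accumulate at a KKT point. Either $\psi=\infty$ near $0$, or $\psi$ is a semi-algebraic function of negative order. In both cases there is $\delta>0$ with $\psi(\varepsilon)\ge\varepsilon^{-\delta}$ for small $\varepsilon$.

At an update index, \eqref{eq:update} shows that $\|r_k\|$ and $\ip{X_k}{Z_k}$ are at most $K'\mu_k$, for a constant $K'$. If $k$ is large, Lemma \ref{lem:log} gives $\|w_k\|=\|\xi_k\|<\psi(K'\mu_k)$, and hence $\dist(w_k,\Omega)<1$.
\end{proof}

\begin{theorem}\label{thm:run}
Consider any run of IP-PMM on any pair \eqref{P}--\eqref{D}. If $\Omega\ne\emptyset$, then $\{w_k-\xi_k\}$ is bounded. If $\Omega=\emptyset$, then the estimates are updated finitely many times, and
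\[
\mu_k^a(w_k-\xi_k)\to d,\qquad\mu_k^{a-1}r_k\to-d,\qquad\mu_k^{2a-1}\big(b^\top y_k-\ip C{X_k}\big)\to\|d\|^2.
\]
\end{theorem}
\begin{proof}
If $\Omega\ne\emptyset$, then $\dist(\xi_k,\Omega)$ is bounded by Lemma \ref{lem:updates}. By \eqref{eq:close} and Lemma \ref{lem:prox}, $\|w_k-\xi_k\|\le K+2\dist(\xi_k,\Omega)$.

If $\Omega=\emptyset$, Lemma \ref{lem:updates} leaves only finitely many update indices. Then $\{\xi_k\}$ is bounded, and \eqref{eq:close} gives $w_k=p(\mu_k)+O(1)$. This proves the first limit. The second follows from \eqref{eq:nbhd}, and the third from $b^\top y_k-\ip C{X_k}=-\ip{r_k}{w_k}-n\mu_k$.
\end{proof}

\begin{remark}
That boundedness of $\{w_k-\xi_k\}$ implies $\Omega\ne\emptyset$ is stated in \textnormal{\cite[Section 5]{PG}}, where the finiteness of the number of updates is also asserted. The argument given there passes from vanishing residuals to a KKT point. This step needs some control of $\{\xi_k\}$, because the residuals vanish whenever $a<1$. Lemmas \ref{lem:log} and \ref{lem:updates} supply it.
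\end{remark}

The exponent also has a meaning that involves no algorithm.

\begin{corollary}\label{cor:size}
Let $0<a<1$. As $\varepsilon\downarrow0$, the least value of $\|w\|$ over the triples with $\|r\|\le\varepsilon$ and $\ip XZ\le\varepsilon$ is $\Theta(\varepsilon^{-a/(1-a)})$.
\end{corollary}
\begin{proof}
For the upper bound take $p(\mu)$ with $2\|d\|\mu^{1-a}=\varepsilon$. For the lower bound, Lemma \ref{lem:prox} gives $\|p(\mu)\|\le2\|w\|+\varepsilon/\mu+\sqrt{\varepsilon/\mu}$. Choosing $\mu$ with $\|d\|\mu^{1-a}=2\varepsilon$, we get $\|w\|\ge(\|d\|/4-o(1))\mu^{-a}$.
\end{proof}

\section{The Set of Divergence Exponents}\label{sec:set}
We now determine which exponents in $(0,1)$ occur. A \emph{midpoint} of a set $E\subset\mathbb{R}$ is the average of two distinct elements of $E$.

\begin{definition}\label{def:support}
A finite set $E\subset[0,1]$ \emph{supports} $a\in(0,1)$ if the number $1-a$ and all elements of $E^\circ\coloneqq E\setminus\{0,a,1-a,1\}$ are midpoints of $E$. We denote by $\mathcal E_n$ the set of numbers supported by a set with at most $n$ elements.
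\end{definition}

Lemma \ref{lem:arith} describes the arithmetic of $\mathcal E_n$. Lemmas \ref{lem:basis} and \ref{lem:nec} extract a supporting set from a given problem, and Lemmas \ref{lem:curve} and \ref{lem:suff} build a problem from a given supporting set.

Let $E$ support $a$. Fix $f^-<f^+$ in $E$ with average $1-a$, and for each $e\in E^\circ$ fix $e^-<e^+$ in $E$ with average $e$. Consider the random walk which starts at $f^-$ or $f^+$, moves from $e\in E^\circ$ to $e^-$ or $e^+$, and stops on reaching $E\setminus E^\circ$. Every choice has probability $\frac12$. The expected duration is finite, since $|E^\circ|$ consecutive downward moves stop the walk. Let $\pi_e$ be the expected number of visits to $e$, with $\pi_e=0$ for $e\notin E$. Then
\begin{equation}\label{eq:balance}
\pi_e=\tfrac12\,\mathbf 1\big[e\in\{f^-,f^+\}\big]+\tfrac12\sum_{g\in E^\circ}\pi_g\,\mathbf 1\big[e\in\{g^-,g^+\}\big].
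\end{equation}
For $e\notin E^\circ$, the number $\pi_e$ is the probability of stopping at $e$.

\begin{lemma}\label{lem:arith}
We have $\pi_0+\pi_1>0$. If $|E|\le n$, then $a/(1-a)=i/j$ for some integers $1\le i,j\le N$.
\end{lemma}
\begin{proof}
If the walk always makes the lower choice, it stops below $1-a$. If it always makes the upper choice, it stops above $1-a$. At most one of these two end points equals $a$, so $\pi_0+\pi_1>0$. It also follows that $|E^\circ|\le n-2$.

Let $Q$ be the transition matrix restricted to $E^\circ$. It is non-negative and has spectral radius less than one, so
\[
\det(I-Q)=\exp\Big(-\sum_{l\ge1}\Tr(Q^l)/l\Big)\in(0,1].
\]
Hence $\Delta\coloneqq\det(2I-2Q)$ is a positive integer not exceeding $2^{n-2}$ (we set $\Delta=1$ if $E^\circ=\emptyset$). The probabilities of stopping at a given point, from the various points of $E^\circ$, solve a linear system with the integer matrix $2I-2Q$ and an integer right-hand side. Therefore $\pi_0$, $\pi_a$ and $\pi_1$ are integer multiples of $1/(2\Delta)$, and $2\Delta\le N$.

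The claim is trivial for $a=\frac12$, so let $a\ne\frac12$. The walk is a bounded martingale with mean $1-a$. Hence $-(1-a)\pi_0+(2a-1)\pi_a+a\pi_1=0$, that is,
\[
a(\pi_1+\pi_a)=(1-a)(\pi_0+\pi_a).
\]
One of the two sums is positive, so both lie in $(0,1]$. Take $i=2\Delta(\pi_0+\pi_a)$ and $j=2\Delta(\pi_1+\pi_a)$.
\end{proof}

The supporting set of a problem will come from the spectrum of the matrix $\Lambda$ in the next lemma.

\begin{lemma}\label{lem:basis}
Let $Y(\mu)\succ0$ be semi-algebraic, and suppose that $Y(\mu/2)\preceq KY(\mu)$ for a constant $K$ and all small $\mu>0$. Then there is $\Lambda\in\Sn$ such that $\mu^{-\Lambda/2}Y(\mu)\mu^{-\Lambda/2}$ has a positive definite limit as $\mu\downarrow0$.
\end{lemma}
\begin{proof}
For $v\ne0$, let $\omega(v)$ be the order of $v^\top Y(\mu)v$, and let $\omega(0)=\infty$. Since $v\mapsto(v^\top Y(\mu)v)^{1/2}$ is a norm, the sets $\{\omega\ge e\}$ and $\{\omega>e\}$ are subspaces. Let $V_e$ be the orthogonal complement of the second in the first. Then $\mathbb{R}^n$ is the orthogonal sum of the non-zero spaces $V_e$, and $\omega=e$ on $V_e\setminus\{0\}$. Let $\Lambda$ act on $V_e$ as multiplication by the rational number $e$.

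Put $W(\mu)\coloneqq\mu^{-\Lambda/2}Y(\mu)\mu^{-\Lambda/2}$. For every eigenvector $v$ of $\Lambda$, the function $v^\top W(\mu)v$ has a finite positive limit. Thus $W(\mu)\succ0$ has bounded trace and, being semi-algebraic, has a limit $W\succeq0$. The kernel of $W$ contains no eigenvector of $\Lambda$. The hypothesis gives $2^{-\Lambda/2}W2^{-\Lambda/2}\preceq KW$, so this kernel is invariant under $2^{-\Lambda/2}$. A non-zero invariant subspace of $2^{-\Lambda/2}$ contains an eigenvector of $\Lambda$. Hence $W\succ0$.
\end{proof}

We apply this lemma to a path on which the data shrink at exactly the rate at which $p$ grows.

\begin{lemma}\label{lem:nec}
If a problem of order $n$ has exponent $a\in(0,1)$, then $a\in\mathcal E_n$.
\end{lemma}
\begin{proof}
\textbf{Step 1: a bounded path.} Fix $s>2\sqrt n/\|d\|$. For $\mu>0$, consider the system
\begin{equation}\label{eq:hat}
\A\hat X+\mu\hat y=s\mu^ab,\qquad\A^*\hat y+\hat Z-\mu\hat X=s\mu^aC,\qquad\hat Z=\mu\hat X^{-1}\succ0.
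\end{equation}
It expresses that $\hat X$ minimizes the strongly convex function
\[
s\mu^a\ip CX+\tfrac\mu2\|X\|^2+\tfrac1{2\mu}\|\A X-s\mu^ab\|^2-\mu\log\det X.
\]
It therefore has a unique solution $(\hat w(\mu),\hat Z(\mu))$, which is semi-algebraic because $a$ is rational. For the problem with data $(\A,s\mu^ab,s\mu^aC)$, this solution is a triple with residual $-\mu\hat w(\mu)$, and the proximal point of the origin is $s\mu^ap(\mu)$. Lemma \ref{lem:prox} gives $\|\hat w(\mu)-s\mu^ap(\mu)\|\le\sqrt n$. Hence $\hat w$ and $\hat Z$ are bounded near $0$, and $\|\hat w(\mu)\|^2$ tends to a limit
\[
\ell\ge(s\|d\|-\sqrt n)^2>n.
\]

\textbf{Step 2: comparison of two points.} Fix $t\in(0,1)$. Then $t^{-a}(\hat w(t\mu),\hat Z(t\mu))$ is a triple for the same data $(\A,s\mu^ab,s\mu^aC)$, with residual $-t^{1-a}\mu\hat w(t\mu)$. By \eqref{eq:id},
\[
\ip{\hat X(\mu)-t^{-a}\hat X(t\mu)}{\hat Z(\mu)-t^{-a}\hat Z(t\mu)}=\mu\ip{\hat w(\mu)-t^{1-a}\hat w(t\mu)}{\hat w(\mu)-t^{-a}\hat w(t\mu)}.
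\]
We expand the left-hand side, multiply by $t^a/\mu$, and let $\mu\downarrow0$. This gives
\begin{equation}\label{eq:two}
\ip{\hat X(t\mu)}{\hat X(\mu)^{-1}}+t\ip{\hat X(\mu)}{\hat X(t\mu)^{-1}}\ \longrightarrow\ \ell(1+t)-(\ell-n)(t^a+t^{1-a}).
\end{equation}
Both terms on the left are positive, and hence bounded. For $t=\frac12$, the bound on the first term shows that Lemma \ref{lem:basis} applies to $\hat X$. We obtain $\Lambda$ such that
\[
W(\mu)\coloneqq\mu^{-\Lambda/2}\hat X(\mu)\mu^{-\Lambda/2}\to W\succ0,\qquad S(\mu)\coloneqq W(\mu)^{-1}\to S\succ0.
\]
Let $E$ be the set of eigenvalues of $\Lambda$. Then $|E|\le n$, and $E\subset[0,1]$ because $\hat X$ and $\mu\hat X^{-1}$ are bounded.

Partition matrices into blocks $(e,e')\in E\times E$ according to the eigenspaces of $\Lambda$. Let $\mathcal S_\beta$ be the space of symmetric matrices supported on the blocks with $e+e'=2\beta$. These spaces form an orthogonal decomposition of $\Sn$. We denote components by a subscript $\beta$, and sums of the spaces by $\mathcal S_{<\beta}$, $\mathcal S_{\ge\beta}$, and so on. Thus
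\begin{equation}\label{eq:graded}
\hat X(\mu)=\sum_\beta\mu^\beta W_\beta(\mu),\qquad\hat Z(\mu)=\sum_\beta\mu^{1-\beta}S_\beta(\mu).
\end{equation}
Let $c_\beta\coloneqq\ip{W_\beta}{S_\beta}$. The left-hand side of \eqref{eq:two} tends to $\sum_\beta c_\beta(t^\beta+t^{1-\beta})$. Distinct powers of $t$ are linearly independent on $(0,1)$. Comparing the coefficients of $t^a$ and using $\ell>n$, we conclude that
\begin{equation}\label{eq:neg}
c_a+c_{1-a}<0.
\end{equation}

\textbf{Step 3: $c_\beta=0$ for $\beta\in(0,1)\setminus\{a,1-a\}$.} By \eqref{eq:hat}, $\A\hat X(\mu)=s\mu^ab+O(\mu)$. Insert \eqref{eq:graded}, reduce modulo $\A(\mathcal S_{\le a})$, divide by $\mu^a$, and let $\mu\downarrow0$. This gives $b\in\A(\mathcal S_{\le a})$. Now reduce instead modulo $\A(\mathcal S_{<\beta})$ and divide by $\mu^\beta$. The term containing $b$ vanishes if $\beta>a$, and tends to zero if $\beta<a$. In the limit $\A W_\beta\in\A(\mathcal S_{<\beta})$, so
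\[
\A(W_\beta+G)=0\qquad\text{for some }G\in\mathcal S_{<\beta}.
\]
Next, $\hat Z(\mu)=s\mu^aC+O(\mu)$ modulo $\Range(\A^*)$. Reducing also modulo $\mathcal S_{\ge1-a}$ and dividing by $\mu^a$ gives $C\in\Range(\A^*)+\mathcal S_{\ge1-a}$. Now reduce modulo $\Range(\A^*)+\mathcal S_{>\beta}$ and divide by $\mu^{1-\beta}$. The term containing $C$ vanishes if $\beta<1-a$, and tends to zero if $\beta>1-a$. Hence
\[
S_\beta+G'\in\Range(\A^*)\qquad\text{for some }G'\in\mathcal S_{>\beta}.
\]
It follows that $0=\ip{W_\beta+G}{S_\beta+G'}=c_\beta$.

\textbf{Step 4: midpoints.} Suppose that $\beta$ is not a midpoint of $E$. If $\beta\notin E$, then $\mathcal S_\beta=\{0\}$ and $c_\beta=0$. If $\beta\in E$, then $c_\beta$ is the inner product of two positive definite diagonal blocks, so $c_\beta>0$. By Step 3, every element of $E\setminus\{0,a,1-a,1\}$ is therefore a midpoint of $E$. By \eqref{eq:neg}, so is $1-a$ or $a$. In the first case $E$ supports $a$, and in the second case $\{1-e:e\in E\}$ does.
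\end{proof}

For the converse, we use a criterion that identifies the exponent without computing $p$.

\begin{lemma}\label{lem:curve}
Let $a\in(0,1)$ and $c>0$. Suppose that for all small $\mu>0$ there is a triple with
\[
\ip XZ=0,\qquad\|w\|=O(\mu^{-a}),\qquad\|r\|=O(\mu^{1-a}),\qquad\ip rw\le-c\mu^{1-2a}.
\]
Then the problem has exponent $a$.
\end{lemma}
\begin{proof}
Write $p=p(\mu)$. By \eqref{eq:id}, $\ip{r+\mu p}{w-p}=\ip X{Z(\mu)}+\ip{X(\mu)}Z\ge0$. Hence
\[
\mu\|p\|^2-\ip rw\le(\mu\|w\|+\|r\|)\|p\|.
\]
With $x\coloneqq\mu^a\|p\|$, this gives $x^2+c\le Kx$ for a constant $K$, and so $c/K\le x\le K$.
\end{proof}

The matrix $L$ in the next proof is a sum of binomial squares, of the kind that Reznick \cite{Reznick} associates with a mediated set.

\begin{lemma}\label{lem:suff}
Every $a\in\mathcal E_n$ is the exponent of a problem of order $n$.
\end{lemma}
\begin{proof}
Let $E$ support $a$, with $|E|\le n$. If $a=\frac12$, take $E=\{0,1\}$. Index rows and columns by the elements of $E$, and consider the problem
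\begin{equation}\label{eq:model}
\begin{split}
\min_{X\succeq0}\ \ &\pi_{1-a}X_{1-a,1-a}-X_{f^-,f^+},\\
\text{s.t.}\ \ &X_{e,e}-X_{e^-,e^+}=0\ \ (e\in E^\circ),\qquad X_{a,a}=1,\qquad X_{1,1}=0.
\end{split}
\end{equation}
Here and below, a term or constraint whose index is not in $E$ is omitted. The constraints are indexed by $e\in E\setminus\{0,1-a\}$. Let $u_e$ denote the unit vectors, and set
\[
L\coloneqq\tfrac12(u_{f^-}-u_{f^+})(u_{f^-}-u_{f^+})^\top+\tfrac12\sum_{e\in E^\circ}\pi_e(u_{e^-}-u_{e^+})(u_{e^-}-u_{e^+})^\top.
\]
This matrix is positive semi-definite and has zero row sums. By \eqref{eq:balance}, $L_{e,e}=\pi_e$. For $\mu\in(0,1)$, define
\begin{equation}\label{eq:curve}
X_{e,e'}\coloneqq\mu^{\frac{e+e'}2-a},\qquad y_e\coloneqq-\pi_e\mu^{1-a-e},\qquad Z_{e,e'}\coloneqq\mu^{1-a-\frac{e+e'}2}L_{e,e'}.
\end{equation}
Then $X,Z\succeq0$, $\ip XZ=0$ and $\|w\|=O(\mu^{-a})$. The matrix $X$ satisfies every constraint except the last, which has residual $\mu^{1-a}$. For any symmetric $Y$,
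\begin{align*}
\ip ZY&=\sum_{e\in E}\pi_e\mu^{1-a-e}Y_{e,e}-Y_{f^-,f^+}-\sum_{e\in E^\circ}\pi_e\mu^{1-a-e}Y_{e^-,e^+}\\
&=\ip{C-\A^*y}Y+\pi_0\mu^{1-a}Y_{0,0}.
\end{align*}
The dual residual is thus $-\pi_0\mu^{1-a}u_0u_0^\top$. Consequently
\[
\|r\|=O(\mu^{1-a}),\qquad\ip rw=-(\pi_0+\pi_1)\mu^{1-2a},
\]
and Lemmas \ref{lem:arith} and \ref{lem:curve} show that the exponent is $a$. If $|E|<n$, pad all matrices with zeros.
\end{proof}

Lemmas \ref{lem:arith}, \ref{lem:nec} and \ref{lem:suff} together prove our main result.

\begin{theorem}\label{thm:main}
A number $a\in(0,1)$ is the divergence exponent of an SDP problem of order $n$ if and only if $a\in\mathcal E_n$. Every such number has the form $a=i/(i+j)$, with integers $1\le i,j\le2^{n-1}$.
\end{theorem}

\begin{remark}
Reflecting $E$ shows that $\mathcal E_n$ is symmetric about $\frac12$. If $E^\circ=\emptyset$, the walk stops at two of the points $0,a,1$, each with probability $\frac12$. If $|E|=3$ and $|E^\circ|=1$, the probabilities $\frac14$ and $\frac34$ are also possible. The relation $a(\pi_1+\pi_a)=(1-a)(\pi_0+\pi_a)$ then gives the lists in the introduction. Not every fraction $i/(i+j)$ occurs: for example, $\frac25\notin\mathcal E_3$.
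\end{remark}

\section{Detection of Pathological Problems}\label{sec:test}
We now relate the exponent to the type of pathology. Lemma \ref{lem:half} compares $a$ with $\frac12$. This comparison is analogous to that of the two homogenizing variables in a self-dual embedding \cite{LuoSturmZhang}, and part (iii) is a counterpart, with a rate, of the result of \cite{Tsuchiya}. Lemma \ref{lem:small} deals with very small exponents. The sharp ranges follow in Theorem \ref{thm:ranges}.

\begin{lemma}\label{lem:half}
Let $0<a<1$.
\begin{itemize}
\item[\textnormal{(i)}] If $a>\frac12$, then \eqref{P} or \eqref{D} is weakly infeasible.
\item[\textnormal{(ii)}] If $a=\frac12$, there is $v\in\mathbb{R}$ with $v_D\le v-\frac12\|d\|^2$ and $v+\frac12\|d\|^2\le v_P$.
\item[\textnormal{(iii)}] If $a<\frac12$, there is $v\in\mathbb{R}$ with $v_D\le v\le v_P$ such that, in every run, $\ip C{X_k}$ and $b^\top y_k$ are both $v+O(\mu_k^{1-2a})$.
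\end{itemize}
\end{lemma}
\begin{proof}
The residual of $p(\mu)$ tends to zero. For a fixed dual feasible $\bar y$, we have $\ip C{X(\mu)}\ge\bar y^\top\A X(\mu)=b^\top\bar y+o(1)$. For a fixed primal feasible $\bar X$, we have $b^\top y(\mu)=\ip{\A^*y(\mu)}{\bar X}\le\ip C{\bar X}+o(1)$. Hence
\begin{equation}\label{eq:values}
v_D\le\liminf_{\mu\downarrow0}\ip C{X(\mu)},\qquad\limsup_{\mu\downarrow0}b^\top y(\mu)\le v_P.
\end{equation}
If both problems are feasible, \eqref{eq:gap} and \eqref{eq:values} show that $\mu\|p(\mu)\|^2$ is bounded, so $a\le\frac12$. With Lemma \ref{lem:strong}, this proves (i).

Let $a\le\frac12$, and consider the semi-algebraic function
\[
\varphi(\mu)\coloneqq\min_{X\succeq0}\Big\{\ip CX+\tfrac\mu2\|X\|^2+\tfrac1{2\mu}\|\A X-b\|^2\Big\}.
\]
The unique minimizer is $X(\mu)$, so that
\[
\ip C{X(\mu)}=\varphi(\mu)-\tfrac\mu2\|p(\mu)\|^2,\qquad b^\top y(\mu)=\varphi(\mu)+\tfrac\mu2\|p(\mu)\|^2.
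\]
By the envelope theorem, $\varphi'(\mu)=\frac12(\|X(\mu)\|^2-\|y(\mu)\|^2)=O(\mu^{-2a})$. Thus $\varphi$ grows at most logarithmically. Being semi-algebraic, it has a finite limit $v$. The inequalities in (ii) and (iii) now follow from \eqref{eq:values}.

If $a<\frac12$, integration gives $\varphi(\mu)=v+O(\mu^{1-2a})$, so both objective values of $p(\mu)$ are $v+O(\mu^{1-2a})$. By the definition of the residual, any two triples satisfy
\[
\ip CX-b^\top y'\ge-\|r'\|\,\|w\|-\|r\|\,\|w'\|.
\]
Apply this to the $k$-th iterate and $p(\mu_k)$, in both orders. By Theorem \ref{thm:run}, we get $\ip C{X_k}\ge v-O(\mu_k^{1-2a})$ and $b^\top y_k\le v+O(\mu_k^{1-2a})$. The same theorem gives $\ip C{X_k}\le b^\top y_k$ for large $k$, and (iii) follows.
\end{proof}

\begin{lemma}\label{lem:small}
If $0<a<1/N$, then both problems are feasible. If both are feasible and $v_P>v_D$, then $a\ge2/N$.
\end{lemma}
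\begin{proof}
Let $\kappa$ be the larger of the singularity degrees of
\[
\mathcal L_P\coloneqq\{X:\A X\in\mathbb{R}b\},\qquad\mathcal L_D\coloneqq\mathbb{R}C+\Range(\A^*).
\]
We claim that if $0<a<2^{-\kappa}$, then both problems are feasible and $v_P=v_D$.

The matrices $\mu^aX(\mu)$ and $\mu^aZ(\mu)$ are bounded, and lie within $O(\mu)$ of $\mathcal L_P$ and $\mathcal L_D$, respectively. Applying \eqref{eq:sturm} and dividing by $\mu^a$, we find $X',Z'\succeq0$ with
\[
X'-X(\mu)\to0,\qquad Z'-Z(\mu)\to0,\qquad\A X'=\tau b,\qquad Z'=\tau'C-\A^*y'.
\]
Since $\A X(\mu)\to b$, we have $\tau\to1$ (if $b=0$, choose $\tau=1$). Since $C-\A^*y(\mu)-Z(\mu)\to0$, we have $\tau'\to1$ (if $C\in\Range(\A^*)$, choose $\tau'=1$), and then $\A^*(y'-y(\mu))\to0$. Thus $X'/\tau$ and $y'/\tau'$ are feasible for small $\mu$. In particular $b\in\Range(\A)$, so $b^\top(y'-y(\mu))\to0$. By \eqref{eq:gap},
\[
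\tau v_P\le\ip C{X'}\le b^\top y'+o(1)\le\tau'v_D+o(1),
\]
which proves the claim. The first statement of the lemma follows from $\kappa\le n-1$.

Now let $\bar X$ and $(\bar y,\bar Z)$ be feasible, and let $v_P>v_D$. Then $a>0$, and neither problem is strictly feasible. By separation, there are non-zero $D,D'\succeq0$ with $\A D=0$ and $D'\in\Range(\A^*)$. Moreover $b\ne0$ and $C\notin\Range(\A^*)$, since otherwise $X=0$ or $Z=0$ would be feasible and a KKT point would exist. So $\bar X,D$ are linearly independent, as are $\bar Z,D'$. Hence $\bar X+D\in\mathcal L_P$ and $\bar Z+D'\in\mathcal L_D$ have rank at least two, and $\kappa\le n-2$. The claim gives $a\ge2^{2-n}$.
\end{proof}

\begin{theorem}\label{thm:ranges}
Let $n\ge2$ and $N=2^{n-1}$. The exponent of a problem of order $n$ satisfies the following.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
\textnormal{(K)} & a KKT point exists & $a=0$\\
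\textnormal{(U)} & both feasible, $v_P=v_D$, not both attained & $\frac1{N+1}\le a\le\frac{N-1}{2N-1}$\\
\textnormal{(G)} & both feasible, $v_P>v_D$ & $\frac2N\le a\le\frac12$\\
\textnormal{(W)} & at least one infeasible, neither strongly & $\frac1N\le a\le\frac N{N+1}$\\
\textnormal{(S)} & at least one strongly infeasible & $a=1$\\
\hline
\end{tabular}
\end{center}
Every bound is attained within its class, for all $n\ge2$ in \textnormal{(U)} and \textnormal{(W)}, and for all $n\ge3$ in \textnormal{(G)}. Class \textnormal{(G)} is empty for $n=2$.
\end{theorem}
\begin{proof}
Rows (K) and (S) hold by definition and by Lemma \ref{lem:strong}. In the other rows $0<a<1$. By Theorem \ref{thm:main}, $\frac1{N+1}\le a\le\frac N{N+1}$, and $a<\frac12$ implies $a\le\frac{N-1}{2N-1}$. Lemma \ref{lem:half} gives $a<\frac12$ in (U) and $a\le\frac12$ in (G). The two remaining bounds are those of Lemma \ref{lem:small}.

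For attainment, let $G_n\coloneqq\{0\}\cup\{2^{-l}:0\le l\le n-2\}$. The number $1/N$ and all elements of $G_n\setminus\{0,1\}$ are midpoints of $G_n$. Hence, if $s,t\in\{0,a,1\}$ are distinct and $1-a=s+(t-s)/N$, then $E=s+(t-s)G_n$ has $n$ elements and supports $a$. We use the corresponding problem \eqref{eq:model}.

\textbf{Class (U).} The choices $(s,t)=(1,a)$ and $(s,t)=(a,1)$ give $a=\frac1{N+1}$ and $a=\frac{N-1}{2N-1}$. Here the walk stops only at $a$ or $1$. If $D\succeq0$ and $\A D=0$, then $D_{a,a}=D_{1,1}=0$ and $D_{e,e}\le\frac12(D_{e^-,e^-}+D_{e^+,e^+})$ on $E^\circ$, so $D=0$ by the maximum principle. Thus $\Range(\A^*)$ contains a positive definite matrix, \eqref{D} is strictly feasible, and $v_P=v_D$. This value is finite by Lemma \ref{lem:half}(iii).

\textbf{Class (W).} The choice $(s,t)=(0,a)$ gives $a=\frac N{N+1}>\frac12$, and Lemma \ref{lem:half}(i) applies. The choice $(s,t)=(1,0)$ gives $a=\frac1N$. Then $a\notin E$, so $b=0$ and $X=0$ is feasible. As there is no KKT point, \eqref{D} is infeasible.

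\textbf{Class (G).} Let $n\ge3$ and $\theta=2/N\le\frac12$. The set $G_{n-1}$ supports $1-\theta$, with $f^-=e^-=0$, $f^+=2\theta$ and $e^+=2e$. The corresponding problem \eqref{eq:model} has $b=0$ and objective $-X_{0,2\theta}$. Add a row and a column, indexed by $*$, and the constraint $X_{0,2\theta}+X_{*,*}=1$.

Let $(X,y,Z)$ be the triple \eqref{eq:curve} for the exponent $1-\theta$, let $r$ be its residual, and put $\tau\coloneqq\mu^{1-2\theta}\le1$. Then
\[
\big(\tau X\oplus0,\ \ (\tau y,\ \tau-1),\ \ \tau Z\oplus(1-\tau)\big)
\]
is a complementary triple of the enlarged problem. Its primal objective value is $-1$, and its residual is $\tau r$ padded with zeros. It satisfies Lemma \ref{lem:curve} with exponent $\theta$ and $c=1$.

The enlarged problems are feasible: take the matrix $0\oplus1$ and the multiplier $(0,-1)$. The constraint $X_{1,1}=0$ forces $X_{e,e}=0$ successively for all $e>0$, so $v_P=0$. The triples above have vanishing primal residual, so $v_D\le-1$. This problem is in class (G) and has $a=2/N$. The instance with $n=3$, padded with zeros, has $a=\frac12$.
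\end{proof}

We can now say exactly which powers of $\mu_k$ may serve as the threshold in the detection mechanism of \cite[Section 5]{PG}.

\begin{corollary}\label{cor:test}
Let $\theta>0$, and consider the rule that reports $\Omega=\emptyset$ at iteration $k$ exactly when $\|w_k-\xi_k\|>\mu_k^{-\theta}$. The rule is correct for all sufficiently large $k$, in every run on every problem of order $n$, if and only if $\theta<1/(2^{n-1}+1)$.
\end{corollary}
\begin{proof}
Sufficiency follows from Lemma \ref{lem:log} and Theorems \ref{thm:run} and \ref{thm:ranges}. For necessity, take a problem with $a=1/(N+1)$. Multiplying $(b,C)$ by a positive constant multiplies $p$, and hence $d$, by that constant. We may thus assume $\|d\|<1$. For $\theta\ge a$, the rule is then wrong for all large $k$.
\end{proof}

\begin{remark}
By Theorem \ref{thm:run}, the quotient $\log(1+\|w_k-\xi_k\|)/\log(1/\mu_k)$ tends to $a$. Rounding it to the finite set $\{0,1\}\cup\mathcal E_n$ eventually returns $a$ exactly. The three middle ranges in Theorem \ref{thm:ranges} overlap for large $n$, but they can be separated if one of the two problems is known to be strictly feasible. Then $v_P=v_D$, and Lemma \ref{lem:half} shows that $a\ne\frac12$, that $0<a<\frac12$ means non-attainment, and that $\frac12<a<1$ means weak infeasibility of the other problem.
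\end{remark}

\begin{remark}
Two further sharp statements follow. In class \textnormal{(U)}, the objective values of IP-PMM converge to the optimal value with error $O(\mu_k^{1/(2^n-1)})$, by Lemma \ref{lem:half}\textnormal{(iii)}. The third limit in Theorem \ref{thm:run} shows that this power cannot be improved. Next, by Corollary \ref{cor:size}, a pair with no strongly infeasible side has $\varepsilon$-accurate KKT points of norm $O(\varepsilon^{-2^{n-1}})$. If it has such points of norm $o(\varepsilon^{-2^{1-n}})$, then it has an exact KKT point. Neither exponent can be improved.
\end{remark}

\section{Conclusions}\label{sec:concl}
We have described the asymptotic behaviour of IP-PMM on SDP problems without a KKT point. The distance between the iterates and the proximal estimates is unbounded on exactly these problems, and it grows like a power of the barrier parameter that depends only on the data. We determined all powers that occur for a given matrix order, the extreme ones for each pathology, and the power thresholds that separate solvable from pathological problems.

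These results are asymptotic. We give no bound on the iteration from which the rule of Corollary \ref{cor:test} is correct, and finding one in terms of the size of rational data is a natural next step. It would also be useful to know how the set of exponents shrinks when the number of constraints or the sizes of the diagonal blocks are restricted.

\end{document}
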